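# Unbiased Subgraph Tours through Path Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teixeira, Cotta, Ribeiro and Meira estimate the weight of a subgraph class from non-backtracking random walk tours that start at a supernode. Their main theorem states that this estimator is unbiased. We give a short proof from first principles. Read backwards, the ways in which a tour can arrive at a subgraph are the ways in which a walk from that subgraph can first reach the supernode, and the probabilities of the latter sum to one. The proof needs no stationary distribution, renewal theory, Kac formula or independence of tours. It treats ordinary and non-backtracking walks together, on every connected input graph.

## I. Introduction

Many graph pattern mining tasks ask for a sum over the connected $k$-node subgraphs of a network, which are usually too numerous to list. The R-GPM framework of Teixeira et al. [1] lists some of them, calls that set a *supernode*, and estimates the rest of the sum from random walks that leave the supernode and stop on returning to it. Its central guarantee [1, Theorem 1] is that any fixed number of these *tours* gives an unbiased estimate.

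The argument in [1], like its predecessor for ordinary walks [2], studies one tour through the long-run behavior of the walk. It identifies the steady state, applies the renewal-reward theorem, and eliminates the mean tour length with Kac's formula. Non-backtracking walks make this route delicate. They are Markov chains only on directed edges, that chain can be reducible, and the supernode is not one of its states.

**Contributions:** We replace this argument with one bijection, the reversal of a path. The only other input is that the walk eventually reaches the supernode, which we prove directly. Path reversal is a classical tool (see Section V), and our contribution is to reduce the whole theorem to it. The proof cites no external result and does not need the odd cycle assumed in [1, Lemma 2]. As a supplement, we prove the consistency theorem that [1] sketches.

## II. Preliminaries

Let $G$ be a finite undirected graph, possibly with node labels, and let $1\le k\le |V(G)|$. Write $\mathcal S^{(k)}$ for the set of its connected induced subgraphs (CISes) with $k$ nodes, and put $n=|\mathcal S^{(k)}|$. We assume that $G$ is connected. The proof in [1] makes the same assumption, and Section IV shows that it cannot be dropped.

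**Problem statement:** We are given a relation $\mathrm R$ on $\mathcal S^{(k)}$, a function $g:\mathcal S^{(k)}\to\mathbb R$ and a CIS $S$. The goal is to estimate the class weight

$$
\alpha(\mathrm R,S)=\sum_{x\in\mathcal S^{(k)}} f(x),\qquad\text{where } f(x)=g(x)\,\mathbf 1_{\{x\mathrm RS\}}. \tag{1}
$$

## III. Tour-based Estimation

All random walks take place on the following high-order network (HON).

**Definition 1 ($k$-HON).** The graph $G^{(k)}$ has node set $\mathcal S^{(k)}$. Two CISes are adjacent when they have exactly $k-1$ vertices in common. We write $N^{(k)}(x)$ for the neighborhood of $x$, and $d(x)=|N^{(k)}(x)|$.

**Definition 2 (Walks).** After a step $u\to v$, the *ordinary random walk* (RW) moves to a uniform neighbor of $v$. The *non-backtracking random walk* (nRW) of [1, Definition 4] moves to a uniform neighbor other than $u$, except that it returns to $u$ when $d(v)=1$. In both cases the number $c(v)$ of options depends on $v$ alone:

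$$
c(v)=d(v)\ \text{ for the RW},\qquad c(v)=\max\{d(v)-1,\,1\}\ \text{ for the nRW}.
$$

### A. Estimating $\alpha$ (lower layer)

A *supernode* is a nonempty set $\mathcal I\subseteq\mathcal S^{(k)}$. In [1] its members are related to $S$, but we do not need this. If $\mathcal I=\mathcal S^{(k)}$, then (1) is computed exactly and no tours are run, so assume otherwise. The number of edges leaving the supernode is

$$
D=\sum_{x\in\mathcal I}|N^{(k)}(x)\setminus\mathcal I|,
$$

which is positive by Lemma 1 below. A *tour* leaves $\mathcal I$ along one of these $D$ edges, chosen uniformly. It then follows Definition 2 until it first re-enters $\mathcal I$.

**The $\hat\alpha$ estimator:** The following is Theorem 1 of [1], for either kind of walk.

**Theorem 1.** *Let $G$ be connected, and let $\mathrm R$, $g$ and $S$ be arbitrary. Let $(S^r_1,\dots,S^r_{T_r})$, $1\le r\le q$, be tours from $\mathcal I$, not necessarily independent. Then the tours are almost surely finite, and*

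$$
\hat\alpha(q,\mathrm R,S)=\frac Dq\sum_{r=1}^q\sum_{i=2}^{T_r-1}\frac{f(S_i^r)}{d(S_i^r)}+\sum_{x\in\mathcal I}f(x) \tag{2}
$$

*has expectation $\alpha(\mathrm R,S)$.*

Lemmas 1 and 2 show that the walk reaches $\mathcal I$. Lemma 3 is the reversal step.

**Lemma 1.** *$G^{(k)}$ is connected.*

*Proof.* Given CISes $x$ and $y$, take a walk in $G$ with three phases. It visits all of $V(x)$ while staying in $x$, then travels to $y$, and then visits all of $V(y)$ while staying in $y$.

From the end of the first phase onward, track the $k$ distinct vertices visited most recently. They form the vertex set of a final segment of the walk so far, so they induce a CIS. Each step exchanges at most one of them. The set begins as $V(x)$ and ends as $V(y)$. ∎

**Lemma 2.** *Whatever its first step, the walk visits $\mathcal I$ with probability one.*

*Proof.* Let $\delta(x)$ be the distance from $x$ to $\mathcal I$ in $G^{(k)}$. By Lemma 1, $0\le\delta<n$, so any $n$ consecutive steps include a step $u\to v$ with $\delta(v)\le\delta(u)$. After the first such step the walk is free to follow a shortest path from $v$ to $\mathcal I$. Indeed, $\delta$ strictly decreases along that path, so the path neither returns to $u$ nor backtracks later. The walk follows it with probability at least $n^{-n}$.

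Thus, whatever the history, the next $2n$ steps visit $\mathcal I$ with probability at least $n^{-n}$. Hence

$$
\Pr(\text{the next }2nm\text{ steps avoid }\mathcal I)\le(1-n^{-n})^m, \tag{3}
$$

which tends to $0$ as $m\to\infty$. ∎

**Lemma 3.** *A tour visits each $v\notin\mathcal I$ exactly $d(v)/D$ times in expectation.*

*Proof.* Call a sequence $\gamma=(x_0,\dots,x_\ell)$ of successively adjacent nodes *admissible* if it obeys the rule of the walk. For the RW there is no further condition. For the nRW the condition is that $x_{j-1}\ne x_{j+1}$ whenever $0<j<\ell$ and $d(x_j)>1$. Given the first step $x_0\to x_1$, the walk follows an admissible $\gamma$ with probability

$$
w(\gamma)=\prod_{0<j<\ell}\frac1{c(x_j)}.
$$

Reversing $\gamma$ changes neither its admissibility nor $w(\gamma)$.

Let $\Gamma$ be the set of admissible sequences, of all lengths, with $x_0\in\mathcal I$, $x_1,\dots,x_\ell\notin\mathcal I$ and $x_\ell=v$. Earlier occurrences of $v$ are allowed.

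*Read forwards,* the members of $\Gamma$ are the possible initial segments of a tour that end at $v$. A tour has one such segment for each of its visits to $v$, and it begins with $\gamma$ with probability $w(\gamma)/D$. Therefore

$$
\mathbb E[\text{number of visits to }v]=\sum_{\gamma\in\Gamma}\frac{w(\gamma)}{D}. \tag{4}
$$

*Read backwards,* the members of $\Gamma$ are exactly the finite trajectories of a walk that starts at $v$, takes a uniform first step, and stops on reaching $\mathcal I$. These outcomes are mutually exclusive, and by Lemma 2 one of them occurs almost surely. Therefore

$$
1=\sum_{\gamma\in\Gamma}\frac{w(\gamma)}{d(v)}. \tag{5}
$$

Comparing (4) and (5) proves the lemma. ∎

*Proof of Theorem 1.* Tours are almost surely finite by Lemma 2. Group the terms of each tour by the node visited. Lemma 3 gives

$$
\mathbb E\,\hat\alpha(q,\mathrm R,S)=D\sum_{v\notin\mathcal I}\frac{d(v)}{D}\cdot\frac{f(v)}{d(v)}+\sum_{x\in\mathcal I}f(x)=\alpha(\mathrm R,S).\qquad∎
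$$

### B. Estimating $F$ (upper layer)

The proof of the main theorem is complete. This subsection derives its companion, [1, Theorem 2].

Let $n\ge2$, and let $\rho(x)$ be the pattern (labeled isomorphism type) of $x$. Suppose that $\mathrm R$ is an equivalence relation under which related CISes have the same pattern. Write $C_x$ for the class of $x$, and put $\alpha(x)=\alpha(\mathrm R,x)$ and $\beta(x)=\sum_{y\in C_x}d(y)$. The score of a pattern $P$ is

$$
F(P)=\frac1\lambda\sum_x\frac{\alpha(x)}{|C_x|}\mathbf 1_{\{\rho(x)=P\}},\qquad \lambda=\sum_x\frac{\alpha(x)}{|C_x|},
$$

where we assume $\lambda\neq0$ so that $F$ is defined.

Fix a supernode $\mathcal I_x\subseteq C_x$ for each $x$, and let $X_1,X_2,\dots$ be an RW on $G^{(k)}$. For $j\le t$, let $a_{j,t}$ and $b_{j,t}$ be the estimates (2) of $\alpha(X_j)$ and $\beta(X_j)$, the latter with $d$ in place of $g$. Conditionally on the RW, each estimate uses $q_t$ independent tours from $\mathcal I_{X_j}$. Different estimates may share tours.

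**Theorem 2.** *If $q_t\ge\varepsilon t$ for a constant $\varepsilon>0$, then almost surely*

$$
\hat F_t(P)=\frac{\sum_{j\le t}(a_{j,t}/b_{j,t})\,\mathbf 1_{\{\rho(X_j)=P\}}}{\sum_{j\le t}a_{j,t}/b_{j,t}}\longrightarrow F(P).
$$

*Proof.* By (3), the contribution of one tour has a finite fourth moment. An average of $q$ independent copies therefore has fourth central moment $O(q^{-2})$, uniformly over the finitely many $x$. The exact term in (2) ensures $b_{j,t}\ge1$, so

$$
e_{j,t}:=\left|\frac{a_{j,t}}{b_{j,t}}-\frac{\alpha(X_j)}{\beta(X_j)}\right|\le|a_{j,t}-\alpha(X_j)|+\frac{|\alpha(X_j)|}{\beta(X_j)}\,|b_{j,t}-\beta(X_j)|.
$$

Both estimates are conditionally unbiased by Theorem 1, so $\mathbb E\,e_{j,t}^4=O(t^{-2})$ uniformly in $j$. By convexity, $\bar e_t=t^{-1}\sum_{j\le t}e_{j,t}$ satisfies the same bound. Thus $\sum_t\bar e_t^{\,4}$ has finite expectation, and $\bar e_t\to0$ almost surely.

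We now use the ergodic theorem for finite irreducible Markov chains [3, Theorem 1.10.2]. For the RW on a finite connected graph, it states that every function $\varphi$ satisfies

$$
\frac1t\sum_{j\le t}\varphi(X_j)\to\frac1Z\sum_xd(x)\varphi(x)\quad\text{almost surely},\qquad Z=\sum_xd(x).
$$

Take $\varphi=(\alpha/\beta)\mathbf 1_{\{\rho=P\}}$, which is constant on classes. A class $C_y$ contributes $\alpha(y)\mathbf 1_{\{\rho(y)=P\}}$ to $\sum_x d(x)\varphi(x)$, and this is also its contribution to $\lambda F(P)$. Since $\bar e_t\to0$, the numerator of $\hat F_t(P)$ divided by $t$ tends to $\lambda F(P)/Z$. Omitting the indicator shows that the denominator divided by $t$ tends to $\lambda/Z\ne0$. ∎

## IV. Evaluation on Examples

Three examples clarify the hypotheses of Theorem 1.

**A reducible walk.** Let $G$ be the 5-cycle and $k=2$, so that $G^{(2)}$ is again a 5-cycle. The hypotheses of [1, Lemma 2] hold, but the nRW keeps its direction forever. Its chain on directed edges is therefore reducible and periodic, so the ergodicity invoked in [1] fails. Our proof needs no special case. A tour from a single node visits every other node once, in agreement with $d(v)/D=2/2$.

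**The backtracking rule.** Let $G=K_5$ and $k=4$, so that $G^{(4)}=K_5$. Take $f\equiv1$ and $|\mathcal I|=3$, which gives $\alpha=5$ and $D=6$. An nRW tour visits one outside node, and it visits the other with probability $1/3$. Hence $\mathbb E\hat\alpha=3+\frac64\cdot\frac43=5$.

If the second step were forbidden to enter *any* member of $\mathcal I$, the estimate would always be $3+\frac64\cdot2=6$. The rule must therefore exclude only the previous subgraph, as [1, Definition 4] does.

**Disconnected inputs.** Suppose $G$ is disconnected and $D>0$. Lemma 1 applies to each component, and Lemmas 2 and 3 apply to the components containing a member of $\mathcal I$. So $\mathbb E\hat\alpha$ is the sum of $f$ over the CISes in those components. The estimator is unbiased exactly when $f$ sums to zero over the remaining CISes.

## V. Related Work

The supernode estimator for ordinary walks is due to Avrachenkov, Ribeiro and Sreedharan [2], who prove unbiasedness by renewal-reward and the mean return time formula. Teixeira et al. [1] carry that argument to nRWs on high-order networks. Later applications [4], [5] use ordinary walks on the graph with $\mathcal I$ collapsed, and [5, Remark 1] spells out the uniform first step of a tour.

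For nRWs, Lee, Xu and Eun [6] establish the degree-proportional steady state. Fasino, Tonetto and Tudisco [7] prove a Kac formula for second-order walks. Ortner and Woess [8, Lemma 3.2] prove irreducibility on directed edges for finite connected graphs of minimum degree at least two, other than cycles.

The shortest earlier route to Theorem 1 that we know combines tools of this kind. One passes to directed edges, checks that the uniform measure is invariant, shows that every closed class reaches $\mathcal I$, and applies Kac's occupation formula for a set of states. That route still needs the content of Lemmas 1 and 2. Everything else in it is replaced here by (4) and (5).

The ideas behind our proof have precedents. For reversible Markov chains, expressing expected visits as hitting probabilities is classical, and it underlies the identification of Green functions with voltages [9, Chapter 2]. The nRW is not a reversible chain, but its symmetry under path reversal is also known [8, eq. (3.14)]. Lemma 3 combines these two ideas, and the passage from a uniform chance of hitting to (3) is standard. The statement of Lemma 1 appears in Wang et al. [10, Theorem 3.1], who use induction on $k$, and Elbassioni [11] gives a proof by vertex exchanges. Our proof of it borrows the device of reading a subgraph from the latest vertices of a walk, which is used for sampling in [12], [13].

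## VI. Conclusions

The tour estimator is unbiased because a path and its reversal have the same weight, and because the walk reaches the supernode. These two facts prove the main theorem of [1] on every connected input graph, for ordinary and non-backtracking walks, without any analysis of the steady state.
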